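# Energy-saving sub-optimal sliding mode control can chatter chaotically under a constant load

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy-saving sub-optimal sliding mode control (SMC) switches at two fractions $\beta_1\ge\beta_2$ of the last extreme value of the sliding variable. Its chattering has so far been analyzed by assuming a stable periodic oscillation. We show that this assumption can fail for a double integrator with a first-order actuator and a constant load. For every tuning with $1/2\le\beta_2\le\beta_1<1$ and $\beta_1+\beta_2\ge5/4$, there is a nonempty open set of loads at which the loop has an open invariant region of chaotic motion. The region contains no stable periodic motion, and almost every motion in it has a positive Lyapunov exponent. These loads satisfy the convergence condition of the ideal loop and do not depend on the actuator time constant. They become arbitrarily small as both thresholds approach one. If also $5(1-\beta_2)\le8(1-\beta_1)$, the region captures every motion released from rest sufficiently far out in the direction of the load. The conventional sub-optimal SMC with constant magnitude and $5/8\le\beta<1$ is included.

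## 1. Introduction

The sub-optimal algorithm [2, 3] enforces a second-order sliding mode without measuring the derivative of the sliding variable $\sigma$. It stores the last extreme value of $\sigma$ and reverses the control when $\sigma$ passes a fixed fraction of it. Ruderman, Pisano and Usai [1] split this threshold in two and turn the control off in between, in order to save fuel. Experiments and an application study followed in [4, 5].

With a parasitic actuator, finite-time convergence gives way to a residual oscillation called chattering. Its order of magnitude is known [7, 8], and its form has been studied through periodic solutions. For the conventional algorithm, this includes describing functions [6] and sufficient Poincaré-map conditions for existence and orbital stability [7]. It also includes limit cycles under input delay [9] and the transfer of external inputs through the oscillating loop [10]. For the energy-saving algorithm, [1, 5] assume a stable symmetric oscillation and estimate it by harmonic balance. This leaves open whether the residual motion stays periodic under the perturbations that the controller is designed to reject.

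We show that a constant perturbation can already make it chaotic. A load displaces the oscillation, and at a critical load its minimum just touches zero. After a positive minimum the control reverses at once. After a minimum at $-\xi^2$ it first passes through both thresholds and the control-off phase, which takes a time of order $\xi$. The return map therefore has a square-root singularity.

Such singularities are familiar from grazing in impact oscillators. The resulting chaos, the limiting one-dimensional map and the critical multipliers $1/4$ and $2/3$ are due to Nordmark [11, 12] and to Nusse, Ott and Yorke [13]. Our local argument adapts this mechanism, using induced maps and invariant cones as in [14]. Chaos is also known in other relay systems [15]. The contribution here is to prove that the sub-optimal loop has a grazing cycle with the required properties, throughout an explicit range of tunings. Under one further condition, we also prove that the reaching phase leads into the chaotic region. We know of no earlier proof of chaotic chattering for either version of the algorithm.

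Section 2 gives the model and the problem. Section 3 states the results, constructs the grazing cycle and bounds its multiplier. Section 4 deduces the chaotic behavior and treats the reaching phase. Examples and conclusions are in Sections 5 and 6.

## 2. Preliminaries

The closed loop of [1, Section 4] is

$$\ddot\sigma=f+v,\qquad \mu\dot v+v=u,\tag{1}$$

$$u=-\tfrac U2\operatorname{sign}(\sigma-\beta_1\sigma_M)-\tfrac U2\operatorname{sign}(\sigma-\beta_2\sigma_M).\tag{2}$$

Here $\sigma_M$ is the value of $\sigma$ at the last zero of $\dot\sigma$, detected exactly. The case $\beta_1=\beta_2$ is the conventional sub-optimal SMC with constant magnitude. For $\mu=0$ and $|f|\le\Phi$, the convergence condition of [1] is

$$\beta_1+\beta_2>2\Phi/U.\tag{3}$$

We take $\mu>0$ and a constant load $0\le f<U$. Negative loads follow by symmetry. Measuring time in units of $\mu$, $\sigma$ in units of $U\mu^2$ and $f$ in units of $U$, we set $\mu=U=1$. Write

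$$m=1-f,\quad n=1+f,\quad p=1-\beta_1,\quad q=1-\beta_2 .$$

At a minimum of $\sigma$ the state is $z=(l,b)=(\sigma,\ddot\sigma)$, where we take $b>0$. The *return map* $P(z)=(l^+,b^+)$ gives the state at the next minimum. One application of $P$ is a *cycle*.

### Problem under consideration

We ask whether an admissible constant load can destroy the periodicity of the chattering. We call the chattering *chaotic* if $P$ maps a nonempty bounded open set $\mathcal T$ continuously into itself, and the following hold.

- **(a)** For almost every $z\in\mathcal T$, all iterates of $P$ are differentiable at $z$, and $\liminf_k k^{-1}\ln\|DP^k(z)\|>0$.
- **(b)** There is $\Delta>0$ such that every nonempty open subset of $\mathcal T$ contains two states whose minima differ by at least $\Delta$ after some number of cycles. Hence no periodic motion through $\mathcal T$ is orbitally stable.
- **(c)** For some $N$, every infinite sequence with terms in $\{N,N+1\}$ is realized by a motion in $\mathcal T$ as the numbers of cycles between its successive negative minima.

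## 3. Chaotic chattering and the grazing cycle

### 3.1. Main results

The standing assumption is

$$\tfrac12\le\beta_2\le\beta_1<1,\qquad \beta_1+\beta_2\ge\tfrac54.\tag{4}$$

**Theorem 1.** *Under (4), there are $f_*\in(0,5/8)$ and an open set $\mathcal F\subset(0,f_*)$, accumulating at $f_*$, such that the chattering is chaotic for every $f\in\mathcal F$. If $\beta_2$ is sufficiently close to one, $\mathcal F$ contains an interval $(f_0,f_*)$. Moreover, $f_*\to0$ as $\beta_2\to1$.*

All these loads satisfy (3) with $\Phi=f$.

**Theorem 2.** *Assume (4) and $5(1-\beta_2)\le8(1-\beta_1)$. There is $C$ such that, for all $f\in\mathcal F$ sufficiently close to $f_*$, every orbit starting with $l\ge C$ and $0<b\le2$ enters the chaotic region $\mathcal T$.*

Release from rest with $v(0)=0$ corresponds to $(l,b)=(\sigma(0),f)$. In the original units, Theorem 2 thus applies to each $\sigma(0)>0$ whenever $CU\mu^2\le\sigma(0)$.

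### 3.2. Return map and its variations

A *swing* is the motion between consecutive extrema. Let $X,Y,A$ be the distance covered, the speed and the acceleration, counted in the direction of the swing. Put $g(t)=t-1+e^{-t}$ and $G(t)=\int_0^tg$.

**Lemma 1.** *Consider a swing with $\dot A=-k-A$ for a constant $k>0$. Let it have duration $s$, length $h$, initial acceleration $b$ and final acceleration $-c$. Then*

$$\frac bk=\frac{s}{1-e^{-s}}-1,\qquad \frac ck=1-\frac{s}{e^s-1},\qquad h=\frac{b^2-c^2}{2k}=\frac{ks}2\Big(s\coth\frac s2-2\Big)\le\frac{ks^3}{12}.$$

*The quantities $b,c,h$ increase with $s$, and*

$$2<\nu:=\frac{d\ln h}{d\ln b}<3<\frac{d\ln h}{d\ln c}.\tag{5}$$

*Proof.* The formulas follow from $Y=(b+k)(1-e^{-t})-kt$ and $Y(s)=0$. They give $dh/db=b(1-e^{-s})/k$ and $dh/dc=c(e^s-1)/k$. Direct integration then shows that

$$b\frac{dh}{db}=2h+\int_0^se^{t-s}Y\,dt,\qquad c\frac{dh}{dc}=2h+\int_0^se^{t}Y\,dt.$$

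Since $h=\int_0^sY\,dt$, this proves (5). ∎

Write $h(b)$ and $c(b)$ for these quantities when $k=m$. For $b<n$, let $D(b)$ be the length of the swing with $k=n$ that *ends* with acceleration $-b$. By (5) and the limit $s\to0$,

$$h(b)/b^3\text{ decreases from }\frac2{3m^2},\qquad D(b)/b^3\text{ increases from }\frac2{3n^2}.\tag{6}$$

After a minimum with $l\ge0$ the control is $-1$. Thus $\sigma$ rises to $r=l+h(b)$, where $\ddot\sigma=-c$ with $c=c(b)\in(0,m)$. The following *descent* obeys $\dot A=F-A$ and $A(0)=c$. The forcing $F$ equals $m$ up to $X_1=pr$, then $-f$ up to $X_2=qr$, and then $-n$. We call the last phase *braking*.

Let $t_1,t_2$ be the switching times, and let $Y_i,A_i$ be the values there. The descent ends at time $t_3$, with length $L(r,c)$ and acceleration $-B(r,c)$. Hence

$$l^+=r-L,\qquad b^+=B.$$

A descent is *regular* if it passes $X_2$ with $Y_2>0$. In that case

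$$X(t)=c\,g(t)+mG(t)-\sum_{i=1}^2G\big((t-t_i)_+\big).\tag{7}$$

The acceleration increases before $t_1$ and decreases afterwards.

Two identities will be used. First, $W=Y+A$ satisfies $d(W^2/2)=F\,d(X+Y)$. Integration over a regular descent, together with $b^2-c^2=2m(r-l)$, gives

$$\tfrac12\big((b^+)^2-b^2\big)=Y_1+Y_2-(\beta_1+\beta_2)r+ml+nl^+.\tag{8}$$

Second,

$$H=Y+A-n\ln(1+A/n)\quad\text{satisfies}\quad \dot H=\frac{A(n+F)}{n+A}.\tag{9}$$

So $H$ is constant during braking, and its final value is an increasing function of $B$.

Now vary $r$ and $c$. For functions of time, $\delta$ denotes the variation at fixed time. For quantities such as $X_i$, $Y_i$ and $L$, it denotes the total variation. The variations of $Y^2/2$ and $A$ at fixed *position* are

$$w=Y\delta Y-A\,\delta X,\qquad a=\delta A-\dot A\,\delta X/Y.$$

They satisfy

$$\dot w=Ya,\qquad \dot a=-a-\dot A\,w/Y^2,\qquad w(t_3)=B\,\delta L,\tag{10}$$

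and $a$ jumps by $\delta X_i/Y_i$ at $t_i$.

Write $w=w_0\delta c+w_1\delta X_1+w_2\delta X_2$, and likewise for $a$. On $[0,t_1]$, (7) gives

$$w_0=c\big(1-(1+t)e^{-t}\big).\tag{11}$$

For $i=1,2$, the pair $(w_i,a_i)$ vanishes before $t_i$. After $t_1$ we have $\dot A<0$, so (10) preserves positivity. Therefore $w_j,a_j>0$ on $(t_j,t_3)$ for $j=0,1,2$, where $t_0=0$. In particular,

$$\omega(t)=e^{t-t_3}\,w_0(t)/w_0(t_3)$$

increases from $0$ to $1$.

**Lemma 2.** *For a regular descent the following hold.*

*(i) $L_r,L_c>0$. If $A_2>0$, then also $B_r,B_c>0$.*

*(ii) If $\delta r=r$ and $0\le\delta c\le c/3$, then $\delta Y_i<Y_i$ and $\eta:=\delta L/L\in(0,1)$. Moreover,*

$$\frac{\delta B}{B}=\frac\eta3\,\Theta-(1-\eta)\,\Xi,\tag{12}$$

*where*

$$\Theta=1-\frac1B\int_0^{t_3}Y\dot\omega\,dt<1,\qquad \Xi=\frac1B\sum_{i=1}^2\omega(t_i)\frac{X_i}{Y_i}>0.$$

*Proof.* Part (i) follows from positivity, from (10), and from $\delta H=w/Y+Aa/(n+A)$ evaluated just after $t_2$.

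For (ii), first note that $X$ is log-concave, that is, $Y^2\ge AX$. On $[0,t_1]$, $A$ is positive and concave, and $Y$ is convex. Hence $Y\ge tA/2$ and $X\le tY/2$, which gives the claim there. Afterwards $(Y^2-AX)^{\cdot}=YA-X\dot A\ge0$ while $A\ge0$. For $A<0$ the claim is trivial.

Put $\bar X(t)=\int_0^te^{-\tau}X(t-\tau)\,d\tau$. By log-concavity, $\varphi=\bar X/X\in(0,1)$ is nondecreasing.

Consider the auxiliary variation $\delta c=c$, $\delta t_i=t_i$. Since $3G-tg=\int_0^te^{-\tau}G(t-\tau)\,d\tau$, formula (7) gives $\delta X=3X-tY-\bar X$. Thus $\delta X_i=(3-\varphi(t_i))X_i$. Computing $w$ in two ways yields

$$cw_0+\sum_i\big(3-\varphi(t_i)\big)X_iw_i=2Y^2-3AX-Y\dot{\bar X}+A\bar X .$$

We have $\dot{\bar X}\ge\varphi Y$, and $\varphi(t_i)\le\varphi(t)$ wherever $w_i(t)\neq0$. Consequently

$$\frac{c\,w_0}{3-\varphi}+\sum_iX_iw_i+AX\le\frac{2-\varphi}{3-\varphi}\,Y^2\le\frac23Y^2 .$$

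For the variation in (ii), this gives $w+AX<\frac23Y^2$ on $(0,t_3]$. At $t_i$ the left side equals $Y_i\delta Y_i$, and at $t_3$ it equals $B(\delta L-L)$. Together with (i), this proves the inequalities.

To prove (12), observe that the pair $(2Y^2-3AX,\ A-3X\dot A/Y)$ solves the differential equations in (10) with an extra term $A$ in $\dot a$. Its jumps are $3X_i/Y_i$. Subtract $\eta/3$ times this pair from $(w,a)$, and call the result $(\hat w,\hat a)$. Then $\hat w(t_3)=0$ and

$$\hat a=\delta A-\tfrac\eta3A-\dot A\,\frac{\delta X-\eta X}{Y}\ \longrightarrow\ \tfrac\eta3B-\delta B\qquad(t\to t_3),$$

because the quotient tends to $-\delta t_3$. Near $t_3$ we also have $\hat w=O(Y^2)$ and $a_0=O(1/Y)$.

The Wronskian $e^t(w_0\hat a-a_0\hat w)$ starts at zero. It has derivative $-\frac\eta3e^tw_0A$ and jumps $(1-\eta)e^{t_i}w_0(t_i)X_i/Y_i$. Integrate it, divide by $e^{t_3}w_0(t_3)$, and use $-\int\omega A=\int Y\dot\omega$. The result is (12). ∎

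### 3.3. Existence of the grazing cycle

**Lemma 3.** *Under (4), there is $f_*\in(0,5/8)$ at which $P$ has a fixed point $z_*=(0,b_*)$. For $0\le f<f_*$ there are points $y_f=(0,b(f))$, tending to $z_*$ as $f\to f_*$, such that both components of $P(y_f)-y_f$ are negative.*

*Proof.* Let $l=0$ and $0\le f\le5/8$. Set $Y_2=0$ for a descent that is not regular. Then $Y_1$, $Y_2$ and $L$ are continuous in $(b,f)$.

By (5), increasing $b$ gives a positive multiple of a variation in Lemma 2(ii). The estimate for $Y_1$ there involves only the first phase and needs no regularity. So $(Y_1+Y_2)/r$ strictly decreases in $b$. It runs from $\infty$ to $0$, because $Y_1^2\ge2cpr$ and $Y_i^2\le2mX_i$. Hence

$$Y_1+Y_2=(\beta_1+\beta_2)\,r\tag{13}$$

has a unique solution $b(f)$, continuous in $f$. The upper bounds on $Y_i$ give

$$\frac rm\le\frac{4(p+q)}{(\beta_1+\beta_2)^2}\le1.92 .\tag{14}$$

In Lemma 1, $h/k>1.97$ at $s=3$. So the ascent lasts $s<3$.

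Let $f=0$. The descent is then regular, with $A_2>0$. By (9), $H$ is nondecreasing before the speed peaks. At each speed in that part, the acceleration is therefore at most that of the swing defining $D(b^+)$. After the peak the two motions coincide. Since $dX=Y\,dY/A$, we get $L\ge D(b^+)$. If $l^+\ge0$, then (8) gives $b^+\ge b$, and (6) gives $L>\frac23b^3>r$. This is a contradiction, so $l^+<0$.

Let $f=5/8$, and suppose $l^+\le0$. The descent is regular, and (8) gives $b^+\le b$. Its braking part lies within the swing defining $D(b^+)$, so

$$r/2\le L-qr\le D(b).$$

By (6), $D/h$ increases with $b$. At $s=3$ we have $h>0.73$ and $b<0.81<n/2$. The swing defining $D(n/2)$ lasts less than $1.3$, so $D(n/2)<1.3^3n/12<0.3$. Thus $D(b)<r/2$, a contradiction. Hence $l^+>0$.

Take $f_*$ to be the smallest zero of $l^+$ along $b(f)$. For $f\le f_*$ we have $L\ge r$, so the descent is regular. Both claims now follow from (8) and (13). ∎

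### 3.4. Multiplier of the grazing cycle

The formulas for $P$ on $l\ge0$ extend to a map $P_0$ that is smooth in $(z,f)$ near $(z_*,f_*)$. Its Jacobian is

$$J=\begin{pmatrix}1-L_r&(1-L_r)h_b-L_cc_b\\ B_r&B_rh_b+B_cc_b\end{pmatrix}.$$

**Lemma 4.** *At $(z_*,f_*)$ we have $A_2>0$. The entries and the determinant of $J$ are positive, and its largest eigenvalue satisfies $1/4<\lambda_*<1$. As $\beta_2\to1$, we have $\lambda_*\to1$ and $f_*\to0$.*

*Proof.* On this cycle $L=r$, $B=b$, and (13) holds. Let $t_p$ be the time of peak speed.

*Step 1: $A_2>0$.* Put $\tau=t_2-t_1$. Concavity of $Y$ gives $(q-p)r\ge\tau(Y_1+Y_2)/2$. Hence

$$\tau\le\frac{2(\beta_1-\beta_2)}{\beta_1+\beta_2}<\frac23<\ln2 .$$

Suppose $A_2=-f+(A_1+f)e^{-\tau}\le0$. Then $A_1<f$. Also $A_1<1-f$, so $A_1<1/2$. Now $t_p\le t_2$, and the equations for $A$ give, for $t>0$ within the descent,

$$A(t_p-t)<\min\{\tfrac12,(f+\tfrac12)t\}\le-A(t_2+t).$$

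Thus $Y(t_2+t)<Y(t_p-t)$. It follows that $L-X_2<X_2$, so $L<2qr\le r$. This contradicts $L=r$.

*Step 2: positivity and the upper bound.* The first row of $J$ is positive by (5) and Lemma 2(ii). The second is positive by Lemma 2(i). Also $\det J=c_b[(1-L_r)B_c+L_cB_r]>0$.

Normalize the positive eigenvector so that $\delta r=r$. By (5) it has $0<\delta c<c/3$. The next maximum is $r^+=r-L+h(B)$, so

$$\lambda_*=1-\eta+\nu\,\frac{\delta B}{b}.\tag{15}$$

Since $\nu<3$, (12) gives $\lambda_*<1$.

*Step 3: $\Theta>3/8$.* Put $\theta=t_3-t_p$ and $Y_p=Y(t_p)$. By Step 1 the peak occurs during braking. Thus $b=n(1-e^{-\theta})$ and $Y_p=ng(\theta)$.

From $Y_2\ge Y_1$ and (13), we get $Y_2\ge\beta_2r$. Integrating $d(W^2/2)$ over the braking phase gives

$$\tfrac12\big(b^2-W(t_2)^2\big)=n(Y_2-\beta_2r)\ge0.$$

So $b\ge W(t_2)\ge W(t_p)=Y_p$. This says $\theta\le2(1-e^{-\theta})$, which forces $\theta<1.6$. Since $\omega\le e^{t-t_3}$,

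$$\int_0^{t_3}Y\dot\omega\,dt=-\int_0^{t_3}A\omega\,dt\le\int_{t_p}^{t_3}|A|\,e^{t-t_3}dt=b-n\theta e^{-\theta}.$$

Therefore

$$\Theta\ge\frac{n\theta e^{-\theta}}b=\frac\theta{e^\theta-1}>\frac38.\tag{16}$$

*Step 4: $\Xi\le\Theta$.* The derivative of $\omega/Y$ has the sign of $S=w_0Y+Y^2a_0-w_0A$. On $(0,t_1]$, (11) gives $\dot\omega/\omega\ge2/t\ge A/Y$, so $S\ge0$. On $(t_1,t_2)$, (10) gives $\dot S=w_0A+YAa_0-2\dot Aw_0>0$. Hence $\omega(t_1)/Y_1\le\omega(t_2)/Y_2$.

Put $\theta_2=t_3-t_2\ge\theta$. When only $c$ increases, $\delta L=\theta_2\delta Y_2+g(\theta_2)\delta A_2\ge\theta_2\delta Y_2$. So $w_0(t_3)\ge b\theta_2w_0(t_2)/Y_2$, and therefore $\omega(t_2)/Y_2\le e^{-\theta}/(b\theta_2)$.

The braking distance satisfies $\beta_2r\le\theta_2Y_p$. With (16), these bounds yield

$$\frac\Xi\Theta\le\frac{p+q}{\beta_2}\,\frac{Y_p}{n\theta b}=\frac{p+q}{n\beta_2}\Big(\frac1{1-e^{-\theta}}-\frac1\theta\Big)\le\frac{p+q}{\beta_2}\Big(\frac12+\frac\theta{12}\Big)<1.\tag{17}$$

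The last inequality uses $(p+q)/\beta_2\le3/2$ and $\theta<1.6$.

*Step 5: the lower bound and the limits.* If $\eta\le3/4$, then (15) and $\delta B>0$ give $\lambda_*>1/4$. If $\eta>3/4$, then (12), (16), (17) and $\nu>2$ give

$$\lambda_*>1-\eta+2\cdot\tfrac38\big(\tfrac43\eta-1\big)=\tfrac14 .$$

Finally, let $\beta_2\to1$. By (14), $s$, $b$ and $\theta$ tend to zero. Thus $\nu\to3$, $\Theta\to1$ and $\Xi\to0$, so $\lambda_*\to1$. Also $\beta_2\le D(b)/h(b)=(m/n)^2(1+o(1))$, which forces $f_*\to0$. ∎

## 4. Chattering near the grazing load

In this section $f<f_*$ is close to $f_*$, unless stated otherwise. Constants in $O(\cdot)$ are independent of $f$ and of the number of iterations.

### 4.1. Invariant region

By Lemma 4, $P_0$ has a fixed point $z_f$ near $z_*$. Let $\bar J$ be the mean Jacobian on the segment from $y_f$ to $z_f$. It is positive, with spectral radius below one. By Lemma 3,

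$$z_f-y_f=(I-\bar J)^{-1}\big(P(y_f)-y_f\big)$$

has negative components. The first coordinate of $z_f$ is therefore $-\varepsilon$, where $\varepsilon>0$ and $\varepsilon\to0$ as $f\to f_*$.

From now on, $J$ and $\lambda$ denote the Jacobian at $z_f$ and its largest eigenvalue, and $\zeta=z-z_f$. We use the $\ell^1$ norm weighted by the normalized positive left eigenvector, so that $\|J\|=\lambda$. For $k\ge1$, every entry of $J^k$ is comparable to $\lambda^k$.

Near $z_f$, the Jacobians along a $P_0$-orbit differ from $J$ by matrices $E_j$ with $\sum\|E_j\|=O(\|\zeta\|)$. Bounding the error of their product by $\prod(\lambda+\|E_j\|)-\lambda^k$ gives

$$DP_0^k(z)=J^k+O(\lambda^k\|\zeta\|).\tag{18}$$

Now let $l=-\xi^2<0$. After this minimum, (2) keeps $u=1$ until $\sigma$ has risen by $p\xi^2$. It then keeps $u=0$ until the total rise is $q\xi^2$. Rescale time by $\xi$ and apply the implicit function theorem. The two switching times are smooth in $(\xi,b,f)$ up to $\xi=0$, with

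$$\tau_1=\xi\sqrt{2p/b}+O(\xi^2),\qquad \tau_2=\xi\sqrt{2q/b}+O(\xi^2).$$

From then until the next switching,

$$\sigma=l+bg(t)-mG(t)+\sum_i\big[G(t)-G(t-\tau_i)\big].$$

Consequently $P$ is smooth in $(\xi,b,f)$ up to $\xi=0$, and

$$P(-\xi^2,b)=P_0(0,b+\kappa\xi)+O(\xi^2),\qquad \kappa=\frac{\sqrt{2p}+\sqrt{2q}}{\sqrt b}.\tag{19}$$

In particular, $P$ is continuous across $l=0$. Below, $\kappa$ is evaluated at $z_f$.

At $f=f_*$, let $\gamma_*$ be the slope of the positive eigenvector. Since $\det J>0$, the action of $J$ on slopes,

$$\gamma\mapsto\frac{J_{21}+J_{22}\gamma}{J_{11}+J_{12}\gamma},$$

is increasing on $[0,\infty]$, and $\gamma_*$ attracts this whole interval. Fix $0<\lambda_-<\lambda_*$, to be specified below. Choose $\gamma_-\in(0,\gamma_*)$ with $J_{11}+J_{12}\gamma_->\lambda_-$, and choose $\gamma_+>J_{22}/J_{12}$. Then $J$ sends the slopes $[\gamma_-,\infty]$ into a compact subset of $(\gamma_-,\gamma_+)$. These properties persist for nearby $f$.

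For a small $R>0$, independent of $f$, define

$$\mathcal T=\{z:\ \zeta_1>\lambda_-\varepsilon,\ \ \gamma_-<\zeta_2/\zeta_1<\gamma_+,\ \ \|\zeta\|<R\}.$$

This set is mapped into itself. For $l\ge0$ we have $\zeta_1\ge\varepsilon$, and the claim follows from $P(z)-z_f=J\zeta+O(\|\zeta\|^2)$. For $l<0$ we have $\|\zeta\|=O(\varepsilon)$ and $\xi\le\sqrt\varepsilon$. With $\mathbf e=(0,1)^{\mathsf T}$, (19) gives

$$P(z)-z_f=J(\zeta+\kappa\xi\,\mathbf e)+O\big(\sqrt\varepsilon\,(\xi+\varepsilon)\big).\tag{20}$$

The relative error in each component is $O(\sqrt\varepsilon)$, so the slope and norm conditions hold. The first component of the main term is at least

$$(J_{11}+J_{12}\gamma_-)(\varepsilon-\xi^2)+J_{12}\kappa\xi\ \ge\ (J_{11}+J_{12}\gamma_-)\,\varepsilon .$$

So the remaining condition holds too.

Call a nonzero tangent vector *admissible* if its slope lies in $[0,\gamma_+]$. A smooth arc is admissible if its tangents are. For $l<0$, smoothness in $(\xi,b)$ shows that $DP$ sends an admissible $(\delta l,\delta b)$ to

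$$-\frac{\delta l}{2\xi}\big(\kappa J\mathbf e+O(\sqrt\varepsilon)\big).\tag{21}$$

For $l>0$, $DP$ is close to $J$. In both cases admissibility is preserved.

### 4.2. Proof of Theorem 1

Define the depth $d=-l/\varepsilon=1-\zeta_1/\varepsilon$ and the numbers

$$\chi_k=\kappa\,(J^k)_{12}/\sqrt\varepsilon,\qquad k\ge1.$$

For fixed $k$, $\chi_k\to\infty$ as $f\to f_*$. As $k\to\infty$, $\chi_{k+1}/\chi_k\to\lambda$ uniformly in $f$.

Take $z\in\mathcal T$ with $d>0$, and let $d_k$ be the depth of $P_0^{k-1}P(z)$. By (18), (20) and (21), for admissible variations,

$$1-d_k=\chi_k\big(\sqrt d+O(\sqrt\varepsilon)\big),\qquad \Big|\frac{\delta d_k}{\delta d}\Big|=\frac{\chi_k}{2\sqrt d}\big(1+O(\sqrt\varepsilon)\big).\tag{22}$$

This describes the true orbit up to its return time $K$, the first $k\ge1$ with $d_k\ge0$. For fixed $f$, $K$ has a finite upper bound $K_{\max}$. Invariance of $\mathcal T$ gives $d<1-\lambda_-$ and $1-d_K>\lambda_-$. Hence

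$$\chi_K\ge\frac{\lambda_-}{\sqrt d+O(\sqrt\varepsilon)}.\tag{23}$$

*Choice of loads.* Put $x_0=\lambda_*/\sqrt{1-\lambda_*}$ and $x_1=2/\sqrt3$. The inequality $\lambda_*>1/4$ is equivalent to $\lambda_*x_1<x_0$. Choose $\rho>0$ with $\lambda_*(x_1+2\rho)<x_0-\rho$. If $\lambda_*>2/3$, which is equivalent to $x_1<x_0$, require also $x_1+\rho<x_0-\rho$. Now fix $\lambda_-$ so that $\lambda_-/\sqrt{1-\lambda_-}>x_0-\rho$.

Let $\mathcal F$ consist of the loads in a sufficiently short interval $(f_0,f_*)$ for which no $k$ satisfies

$$x_0-\rho\le\chi_k\le x_1+\rho .$$

This set is open, because locally only finitely many $k$ matter. By the intermediate value theorem, there are loads arbitrarily close to $f_*$ with $\chi_k=x_1+2\rho$ for some large $k$. At these loads the earlier terms are larger, and the later terms are below $x_0-\rho$. So $\mathcal F$ accumulates at $f_*$.

If $\lambda_*>2/3$, the excluded range is empty and $\mathcal F=(f_0,f_*)$. By Lemma 4, this is the case when $\beta_2$ is close to one.

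*Expansion.* Let $f\in\mathcal F$. Then (23) forces $\chi_K>x_1+\rho$. Measure admissible vectors in $\{d\ge0\}$ by $\sqrt{1-d}\,|\delta d|$. One return multiplies this length by

$$E=\frac{\chi_K}{2\sqrt d}\sqrt{\frac{1-d_K}{1-d}}\,\big(1+O(\sqrt\varepsilon)\big).$$

By (23), $E>2$ when $d$ is below a small constant independent of $f$. Also, $E\to\infty$ uniformly as $d\to0$. For the remaining $d$, use (22) and $\sqrt d\,(1-d)\le2/(3\sqrt3)$ to obtain

$$E=\frac{\chi_K^{3/2}\,(1+O(\sqrt\varepsilon))}{2d^{1/4}(1-d)^{1/2}}\ge\Big(\frac{\chi_K}{x_1}\Big)^{3/2}\big(1+O(\sqrt\varepsilon)\big).$$

Thus $E\ge\Lambda$ for some constant $\Lambda>1$.

*Property (a).* Suppose an orbit first meets $l=0$ at step $k$. There $P^k$ is smooth, and admissibility gives $\partial l_k/\partial l\ne0$. So these initial states lie on countably many smooth curves, a null set. On every other orbit, a horizontal vector stays admissible. After the first negative minimum, it grows by a factor of at least $\Lambda$ per return. The exponent is therefore at least $(\ln\Lambda)/K_{\max}$.

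*Property (b).* Choose $\vartheta\in(0,1)$ with $(1-\vartheta)^{K_{\max}}\Lambda>1$. Then choose $\Delta$ so that $E\ge\Lambda/\vartheta$ on $-\Delta\le l<0$. Suppose an open set violates (b). Iterating a piece of a horizontal segment in it gives an admissible arc in $\{l<0\}$. All iterates of this arc have width at most $\Delta$ in $l$.

Follow the arc one cycle at a time. When its image crosses $l=0$, cut it there. Keep the negative part if it carries at least the fraction $\vartheta$ of the surviving length, measured on the starting arc. Otherwise keep the positive part. Stop when the retained image lies in $\{l<0\}$, and repeat with that image.

Each round multiplies the length by at least $(1-\vartheta)^{K_{\max}}\Lambda$, apart from one possible factor $\vartheta$. That factor occurs only if the new arc ends on $l=0$. The arc then lies in $-\Delta\le l<0$, so the next round recovers the factor. The lengths are therefore unbounded. This is impossible, since $d$ is monotone along an admissible arc and lies in $[0,1]$.

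*Property (c).* Put $d''=(1-\lambda_*)/2$. Let $N$ be the largest integer with $\chi_{N+1}\sqrt{d''}\ge2$. Then $\chi_N$ and $\chi_{N+1}$ are bounded independently of $f$. Fix $d'\in(0,d'')$, independent of $f$, with $\chi_N\sqrt{d'}<\lambda_*/2$.

Take a compact admissible arc in $\mathcal T$ whose depths fill $[d',d'']$, for instance a segment on the ray $\zeta_2=\gamma_*\zeta_1$. Let $k\in\{N,N+1\}$. By (22), $d_k$ runs along the arc from above $d''$ to below zero. So on a compact subarc it fills exactly $[d',d'']$. On this subarc, for $1\le j<k$,

$$1-d_j\ge\frac{1-d''}{\lambda_*}-o(1)>1\qquad(f\to f_*).$$

The return time there is exactly $k$, and the image is an arc of the same kind. Any prescribed sequence of return times thus gives nested compact subarcs. A point in their intersection realizes the sequence.

This proves (a)–(c). The limit $f_*\to0$ is part of Lemma 4. ∎

### 4.3. Reaching phase and proof of Theorem 2

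The additional hypothesis gives $fq<p$ for every $f<5/8$.

*Every descent is regular.* We have $(YA+Y^2/2)^{\cdot}=A^2+FY$. If a descent ended with $L\le qr$, this would give $0<\int A^2dt=fL-pr<0$.

*Always $B_r>0$.* By Lemma 2 we may assume $A_2\le0$, so that $\tau=t_2-t_1>0$. Take $\delta r=1$ and $\delta c=0$. By (7),

$$Y_1\delta t_1=p,\qquad Y_2\delta t_2=q-g(\tau)\,\delta t_1.$$

Since $fq<p$ and $Y_2\ge Y_1-fg(\tau)$, it follows that $f\delta t_2\le\delta t_1$. Differentiating (9) just after $t_2$ gives

$$(n+A_2)\,\delta H=n(1-e^{-\tau})\,\delta t_1+A_2(\delta t_1+\delta t_2).$$

This is positive, because $0\ge A_2>-f(1-e^{-\tau})$ and $f(\delta t_1+\delta t_2)\le n\,\delta t_1$.

*Convergence at $f=f_*$.* Let $\Omega=\{l\ge0,\ b\ge b_*\}$ and $z\in\Omega\setminus\{z_*\}$. Move from the pair $(r,c)$ of $z_*$ to that of $z$ by increasing first $c$ and then $r$. In the first stage $A_2$ stays positive, since $a_0>0$, so $B$ increases. In the second stage $B_r>0$. Hence $b^+\ge b_*$.

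Next, move from $z_*$ to $z$ by increasing first $b$ at $l=0$, and then $l$. Lemma 2(ii) applies along this path, so $L/r$ strictly decreases. By (12) and $\nu<3$, so does $h(B)/L$. Both ratios equal one at $z_*$. Therefore

$$l^+>0,\qquad r^+=r-L+h(B)<r.$$

Thus $\Omega$ is invariant, and $r$ is a strict Lyapunov function on it with compact sublevel sets. Every orbit in $\Omega$ converges to $z_*$.

Along a nonconstant orbit, $\zeta_{k+1}=(J+o(1))\zeta_k$, with $\zeta_k$ nonzero and in the nonnegative quadrant. Its slopes therefore tend to $\gamma_*$. So the orbit enters the set $\mathcal T$ defined with $\varepsilon=0$.

*Large initial values.* Let $r\to\infty$. Since $\dot W=F$ and $|Y-W|\le2$, the descent, in the variables $X/r$ and $t/\sqrt r$, converges to that of the ideal double integrator. The convergence is uniform in $c\in(0,m)$ and in $f$ near $f_*$. The limiting motion passes the second threshold with squared speed $2(p-fq)>0$. Hence

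$$L/r\to(p+q)/n\le3/4,\qquad t_3-t_2\to\infty,\qquad B\to n>b_*.$$

So there is $C$ such that $l\ge C$ and $0<b\le2$ imply $l/5\le l^+\le l-1$ and $b_*\le b^+\le2$. Every such orbit enters the compact set $[C/5,C]\times[b_*,2]$.

At $f=f_*$, each point of this set reaches $\mathcal T$ in finitely many steps, all with $l>0$. This property is open in $(z,f)$. By compactness, it holds on the whole set for all $f$ sufficiently close to $f_*$. ∎

## 5. Numerical examples

The grazing cycle is found by solving (13) and $L=r$ with the explicit solution (7). The table gives rounded values for one energy-saving and one conventional tuning used in [1]. They are illustrative evaluations without certified error bounds, and the proofs do not use them.

| $(\beta_1,\beta_2)$ | $f_*/U$ | $r/(U\mu^2)$ | $s/\mu$ | $t_1/\mu$ | $t_2/\mu$ | $t_3/\mu$ | $\lambda_*$ |
|---|---|---|---|---|---|---|---|
| $(0.70,\,0.55)$ | 0.52 | 0.80 | 2.82 | 1.07 | 1.31 | 2.45 | 0.56 |
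| $(0.83,\,0.83)$ | 0.35 | 0.23 | 1.63 | 0.42 | 0.42 | 1.42 | 0.71 |

Both tunings satisfy the hypotheses of both theorems. For the first, Theorem 1 gives load intervals accumulating at $f_*$. For the second, the computed multiplier exceeds $2/3$, the case in which all loads just below $f_*$ give chaos. Both critical loads satisfy (3), but they exceed the bound $\Phi=0.3U$ used for the fuel comparison in [1]. The other energy-saving tuning of [1], $(0.83,0.32)$, lies outside (4).

## 6. Conclusions

For every tuning in the range (4), some admissible constant loads make the chattering of the sub-optimal SMC with a first-order actuator chaotic. Under the additional condition of Theorem 2, this motion is reached from all sufficiently distant rest positions on the side of the load. A faster actuator rescales the motion but leaves the chaotic loads unchanged. Raising both thresholds toward one reduces the amplitude predicted by harmonic balance, and it also moves the chaotic loads toward zero.

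The results are local in the load. They do not quantify the width of $\mathcal F$, and the irregular modulation of the cycle shrinks to zero as $f\to f_*$. They also do not exclude other attractors outside $\mathcal T$. Wider control-off windows and higher-order actuators are not covered.
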